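# Hedge or Safe Leader: The Exact Minimax Risk of Selective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective learning, in which a learner watches an arbitrary sequence of $n$ samples, chooses a future window, and commits to one of $N$ models for that window. It is compared with the best model for the same window. Qiao and Valiant (2021) left the optimal excess risk open. We determine it, including the leading constant. For all $N\ge3$ with $\ln\ln N=o(\ln n)$, it equals
$$(1+o(1))\Big(1-\frac2N\Big)\frac{\ln\ln N+\ln\ln n}{\ln n}.$$
If the window must be chosen before any data are seen, the factor $1-2/N$ becomes $1-1/N$. The upper bound is attained by an explicit algorithm, Hedge or Safe Leader (HSL). We also classify all finite loss matrices: the risk is $0$, $\Theta(1/\log n)$ or $\Theta(\log\log n/\log n)$, according to the geometry of the ties between models. Finally, we prove that a class with any bounded loss is selectively learnable if and only if it is online learnable.

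## 1 Introduction

A deployed model is often frozen while the data keep changing. If the learner may decide when to deploy and for how long, how close can it come to the best model for that period? This paper answers the question to first order, with no assumption on how the data are generated.

Such a guarantee is possible because a bounded sequence cannot fluctuate strongly at every time scale (Drucker 2013). For $N$ models, Qiao and Valiant (2021) obtain excess risk $O((\log\log N+\log\log n)/\log n)$ by running exponential weights at a random scale. Their lower bound is $\Omega(\min\{1,\log\log N/\log n\})$. It requires either that the window be chosen independently of the data or that $N\ge n^{\omega(\log\log n)}$. They pose closing this gap as an open problem. The main difficulty is that a learner can wait for a rare favorable history, so a hard sequence must remain hard after such histories.

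We propose Hedge or Safe Leader (HSL), which mixes two rules. At long time scales it samples a model by exponential weights. At short time scales it commits only when one model leads by so much that the next block cannot overturn the lead. The sequences that are worst for the first rule have clear winners on many blocks, and this is when the second rule applies.

We prove that HSL is optimal, including its constant, uniformly in $N\ge3$. The lower bound uses a self-exciting process that keeps two models tied at every time scale. We then show that ties determine the rate of every finite loss matrix. For example, selecting a median from a fixed finite grid has risk $\Theta(1/\log n)$, whereas selecting the most frequent of three labels has risk $\Theta(\log\log n/\log n)$. For infinite classes, a black-box reduction shows that selective and online learnability coincide.

## 2 Related Work

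### 2.1 Selective Prediction and Learning

Drucker (2013) predicts the mean of a bounded sequence over a chosen window with squared error $O(1/\log n)$. Qiao and Valiant (2019) prove a matching lower bound with a multiscale random sequence. They also introduce selective learning, with the bound $O(\sqrt{N/\log n})$.

The closest work is Qiao and Valiant (2021). Our first rule is their hybrid exponential weights algorithm with a constant learning rate, and we use their telescoping argument over scales. They also show that finite VC dimension does not imply selective learnability. Liu and Qiao (2025) restrict the times at which a prediction may start. Brukhim, Cesa-Bianchi, and Ciliberto (2026) study a related identification problem under bandit feedback.

### 2.2 Regret Analysis and Finite Games

We use the small-loss bound for Hedge (Freund and Schapire 1997). Our second rule rests on the familiar fact that following the leader incurs regret only when the leader changes (Kalai and Vempala 2005; de Rooij et al. 2014). Telescoping over learners at many time scales also underlies the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). Our classification borrows cells and neighboring actions from partial monitoring (Bartók et al. 2014), although the criterion and the rates are different.

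## 3 Problem Statement

A class consists of a set $\mathcal H$ of models, a set $\mathcal Z$ of outcomes, and a loss function $\ell_h$ for each $h\in\mathcal H$.

**Assumption 1.** Every $\ell_h$ maps $\mathcal Z$ to $[0,1]$.

**Assumption 2.** The sequence $z_1,\dots,z_n$ is arbitrary and is fixed before the learner draws its random bits.

The learner observes the samples in order. Exactly once, after seeing $t<n$ samples, it announces a model $h\in\mathcal H$ and a window $I=\{t+1,\dots,t+w\}\subseteq[n]$. Its excess risk is
$$\operatorname{ex}(I,h)=\mu_I(h)-\inf_{g\in\mathcal H}\mu_I(g)\ge0,\qquad \mu_I(h)=\frac1{|I|}\sum_{i\in I}\ell_h(z_i).$$
Let $R_n(\mathcal H)$ be the minimax expected excess risk, and let $R(n,N)$ be its supremum over classes with $N$ models. A learner is *non-adaptive* if it chooses $I$ before seeing any data. We write $R^{\rm na}(n,N)$ for the corresponding value. Both values are nondecreasing in $N$, since models can be duplicated.

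For a distribution $q$ on $\mathcal Z$, write $\ell_h(q)=\mathbb E_{z\sim q}\ell_h(z)$. Write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For $\mu\in\mathbb R^N$, let $\operatorname{gap}(\mu)$ be the second smallest coordinate minus the smallest, counted with multiplicity. Our potential is the convex function
$$\Psi(\mu)=\frac1N\sum_h\mu(h)-\min_h\mu(h).$$
For $\mu\in[0,1]^N$, treating the two smallest coordinates separately gives
$$0\le\Psi(\mu)\le1-\frac2N+\frac{\operatorname{gap}(\mu)}N\le1-\frac1N.\tag{1}$$

## 4 Hedge or Safe Leader

HSL has one integer parameter $A\ge3$. Set
$$M=\lceil\ln N\cdot\ln n\rceil,\qquad S=\lceil\log_2n\rceil,\qquad L=\left\lfloor\frac{\ln((n-1)/S)}{\ln(MA^A)}\right\rfloor,$$
and suppose that $L\ge1$. The first $n-1$ rounds contain $S$ consecutive segments of length $M^LA^{AL}$. Each segment is the root of a tree of blocks. A block at depth $0,\dots,L-1$ has $M$ equal children, and a block at depth $L,\dots,L+AL-1$ has $A$ equal children.

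For a non-root block $J$, let $C_J$ be the sum of $\mu_{J'}$ over its earlier siblings $J'$. This vector is known when $J$ begins.

### 4.1 Hedge Rule

Choose a depth uniformly from $\{1,\dots,L\}$ and a uniform block $J$ at that depth. Commit on $J$ to a model $h$ drawn with probability proportional to $\exp(-C_J(h)/A)$. This rule always commits.

### 4.2 Safe Leader Rule

Choose a depth uniformly from $\{L+1,\dots,L+AL\}$ and a uniform block $J$ at that depth. Call $J$ *safe* if $\operatorname{gap}(C_J)\ge1$. If $J$ is safe, commit on $J$ to the minimizer of $C_J$. Otherwise, do not commit in this segment.

> **Algorithm 1: HSL**
>
> 1. Process the $S$ segments in order.
> 2. In each segment, toss a fresh fair coin and apply the Hedge rule or the safe leader rule accordingly. Stop if the rule commits.
> 3. If no segment produces a commitment, commit to any model on $\{n\}$.

HSL stores $O(N)$ numbers and uses $O(N)$ arithmetic operations per round.

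## 5 Theoretical Guarantees

We first bound the risk of HSL and match it from below. We then turn to individual finite classes and to arbitrary classes. All proofs are in the appendix.

### 5.1 Risk Bound

For a block $I$ with children $I_1,\dots,I_m$, define the increase in potential
$$\Gamma(I)=\frac1m\sum_{j=1}^m\Psi(\mu_{I_j})-\Psi(\mu_I)\ge0.$$

**Lemma 1.** *Averaged over the $M$ children of $I$, the expected excess risk of the Hedge rule is at most $(1+1/A)(\Gamma(I)+A/\ln n)$.*

**Lemma 2.** *Among the $A$ children of $I$, the fraction of safe children is at least $\operatorname{gap}(\mu_I)-2/A$. The excess risks of the safe leader rule on these children sum to at most $A\Gamma(I)$.*

The risk bound in Lemma 2 has no additive term, so a constant number of children suffices. By (1), safe blocks are available whenever the potential is appreciably above $1-2/N$. This gives the following bound.

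**Theorem 1.** *For $N\ge3$ and every sequence, the expected excess risk of HSL is at most*
$$\frac1{1-2/A}\left[\Big(1+\frac1A\Big)\Big(\frac{1-2/N}{L}+\frac A{\ln n}\Big)+\frac1{AL}\right]+\frac1n.$$
*For $N\ge2$, the Hedge rule alone is non-adaptive and has risk at most $(1+1/A)\big((1-1/N)/L+A/\ln n\big)$.*

### 5.2 Exact Minimax Risk

A *tie system* for a finite class consists of a finite set $\mathcal S$ of symbols, a distribution $q_s$ on $\mathcal Z$ for each symbol, and a random map $G:\mathcal S\to\mathcal S$. Write $v_s=(\ell_h(q_s))_h$. We require a vector $\bar v$, numbers $\lambda\in[0,1)$ and $\beta>0$, and models $h_s^+,h_s^-$ such that, for every $s$:

- **(T1)** $\mathbb E\,v_{G(s)}=\lambda v_s+(1-\lambda)\bar v$.
- **(T2)** Both $h_s^+$ and $h_s^-$ minimize $v_s$, and both minimize $\bar v$.
- **(T3)** $\mathbb E\,|v_{G(s)}(h_s^+)-v_{G(s)}(h_s^-)|\ge2\beta$.

Thus every symbol has a tie, which the random map breaks without bias.

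**Lemma 3.** *A fixed class with a tie system satisfies*
$$R_n(\mathcal H)\ge(1-o(1))\,\frac\beta{1-\lambda}\cdot\frac{\ln\ln n}{\ln n}.$$

**Lemma 4.** *If $\ln N\ge(\ln\ln n)^2$ and $\ln\ln N=o(\ln n)$, then $R(n,N)\ge(1-o(1))(\ln\ln N+\ln\ln n)/\ln n$.*

**Lemma 5.** *For fixed $N\ge2$, $R^{\rm na}(n,N)\ge(1-1/N-o(1))\ln\ln n/\ln n$.*

Together with Theorem 1, these lemmas give our main result.

**Theorem 2.** *Let $n\to\infty$, and let $N=N(n)$ be any sequence with $\ln\ln N=o(\ln n)$. Then*
$$R(n,N)=(1+o(1))\Big(1-\frac2N\Big)\frac{\ln\ln N+\ln\ln n}{\ln n}\qquad(N\ge3),$$
$$R^{\rm na}(n,N)=(1+o(1))\Big(1-\frac1N\Big)\frac{\ln\ln N+\ln\ln n}{\ln n}\qquad(N\ge2).$$

The growth condition covers the whole regime in which the risk vanishes, by the lower bound of Qiao and Valiant (2021). Choosing the window adaptively improves the risk by the asymptotic factor $(N-1)/(N-2)$. With three models, it halves the risk.

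### 5.3 Classification of Finite Classes

A particular class can be easier than the worst class of its size. For finite $\mathcal H$ and $\mathcal Z$, define the *tie dimension*
$$\kappa(\mathcal H)=\max_p\ \dim\operatorname{aff}\{\ell_h:h\text{ minimizes }\ell_h(p)\},$$
where $p$ ranges over distributions of full support and each $\ell_h$ is viewed as a vector in $\mathbb R^{\mathcal Z}$.

To *reduce* a class, merge identical loss vectors, and then discard every model that is not the unique optimum at some full-support distribution. This preserves $\min_h\ell_h(q)$ for all $q$, since the optimum is unique on a dense set. Two remaining models are *neighbors* if both are optimal at some full-support distribution.

**Lemma 6.** *If $\kappa(\mathcal H)=1$, the neighbor graph of the reduced class is a forest. Moreover, there is $\gamma>0$ such that, for every remaining model $h$ and every distribution $q$,*
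$$\ell_h(q)-\min_f\ell_f(q)\le\frac1\gamma\sum_{g\text{ neighbor of }h}(\ell_h(q)-\ell_g(q))_+.$$

The next lemma lets us move along an edge of this forest. For an adapted process $(x_t)$, let $x_I$ be its average over $I$. Let $\mathbb E_I$ and $\mathbb P_I$ condition on the history before $I$. A dyadic block has the form $\{i2^k+1,\dots,(i+1)2^k\}$.

**Lemma 7.** *Let $\varepsilon\le1/8$ be a power of two. There is an integer $k_0=O(1/\varepsilon)$ such that the following holds for every adapted process in $[-1,1]$. If $I$ is dyadic, $|I|\ge2^{k_0}$ and $\mathbb E_I(x_I)_+>7\varepsilon$, then with $\mathbb P_I$-probability at least $\varepsilon^2/2$ there is a dyadic $J\subseteq I$ with*
$$|J|\ge2^{-k_0}|I|\qquad\text{and}\qquad\mathbb E_J(x_J)_-\le\varepsilon.$$

**Theorem 3.** *For every fixed class with finitely many models and outcomes,*
$$R_n(\mathcal H)=\begin{cases}0,&\kappa(\mathcal H)=0,\\ \Theta(1/\log n),&\kappa(\mathcal H)=1,\\ \Theta(\log\log n/\log n),&\kappa(\mathcal H)\ge2.\end{cases}$$
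*The constants depend on the class.*

For the absolute loss with models and outcomes on a common grid of at least two points, a full-support distribution has at most two medians, so $\kappa=1$. For the zero-one loss on three labels, the uniform distribution gives $\kappa=2$. Any three distinct binary classifiers on a finite domain also give $\kappa\ge2$: they tie under uniform labels, and three vertices of a cube are never collinear.

Theorem 3 also supplies the case omitted from Theorem 2, namely $R(n,2)=\Theta(1/\log n)$. The learner can round each loss vector independently and without bias to $\{0,1\}^2$. By concavity of the minimum, its true risk is at most its risk on the rounded losses.

### 5.4 Equivalence with Online Learning

Now let $\mathcal H$ and $\mathcal Z$ be arbitrary. Let $\operatorname{Reg}_T(\mathcal H)$ be the minimax expected regret over fixed sequences of length $T$, for randomized online learners that choose a model from $\mathcal H$ in every round.

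**Theorem 4.** *For all positive integers $n,T,m,k$ with $m^k\le n$,*
$$\operatorname{Reg}_T(\mathcal H)\le T\,R_n(\mathcal H)+n\ln T+n+2,\qquad R_n(\mathcal H)\le\frac1k+\frac{\operatorname{Reg}_m(\mathcal H)}m.$$
*Consequently, $R_n(\mathcal H)\to0$ if and only if $\operatorname{Reg}_T(\mathcal H)/T\to0$.*

The second inequality is a direct extension of the argument of Qiao and Valiant (2021). The first is the new direction. It shows that the freedom to skip almost all rounds does not make any further class learnable.

## 6 Conclusion

We have determined the worst-case risk of selective learning to first order, for both adaptive and non-adaptive windows. We have also found the order of the risk for every finite loss matrix, and characterized learnability for all bounded losses. Two questions remain. We do not know the leading constant for a general class with $\kappa\ge2$. Our learner for $\kappa=1$ comes from the minimax theorem, and we do not have an efficient version of it.

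## Appendix: Proofs

We use two outside results. The first is von Neumann's minimax theorem for finite games. The second is the bound of Freund and Schapire (1997): if $y_1,\dots,y_m\in[0,1]^N$, $\eta>0$, and $p_j(h)\propto\exp(-\eta\sum_{i<j}y_i(h))$, then
$$\sum_j\langle p_j,y_j\rangle\le\frac{\eta\min_h\sum_jy_j(h)+\ln N}{1-e^{-\eta}}.\tag{2}$$

### A.1 Proof of Lemma 1

For a block with $m$ children, set $y_j(h)=\operatorname{ex}(I_j,h)\in[0,1]$ and $Y_j=y_1+\dots+y_j$. The vectors $Y_{j-1}$ and $C_{I_j}$ differ by a constant vector, so they give the same weights, leader and gap. Also,
$$\frac1m\min_hY_m(h)=\min_h\mu_I(h)-\frac1m\sum_j\min_h\mu_{I_j}(h)=\Gamma(I).\tag{3}$$
Apply (2) with $m=M$ and $\eta=1/A$. The lemma follows from $\eta/(1-e^{-\eta})\le1+\eta$ and $(\ln N)/M\le1/\ln n$. ∎

### A.2 Proof of Lemma 2

Use the same notation with $m=A$. The sequence $\min_hY_j(h)$ is nondecreasing. If $I_j$ is safe with leader $h$, then $h$ also minimizes $Y_j$, so the minimum increases by exactly $y_j(h)$. Summing and using (3) proves the second claim.

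In one step, each order statistic of $Y_j$ increases by an amount in $[0,1]$. Hence
$$\operatorname{gap}(Y_{j-1})\ge A\operatorname{gap}(\mu_I)-(A-j+1).$$
The right side is at least $1$ for at least $A\operatorname{gap}(\mu_I)-2$ values of $j$. ∎

### A.3 Proof of Theorem 1

Fix a segment, and let $\psi_k$ be the average of $\Psi$ over its blocks at depth $k$. The average of $\Gamma$ at depth $k$ is $\psi_{k+1}-\psi_k$, so
$$0\le\psi_0\le\psi_1\le\dots\le1-1/N.$$
By Lemma 1, the Hedge rule has risk at most $(1+1/A)(\psi_L/L+A/\ln n)$. This proves the non-adaptive bound.

Let $N\ge3$, $\theta=1-2/N$ and $\xi=N(\psi_L-\theta)_+$. Since $1/N\le\theta$, we have $\psi_L\le\theta(1+\xi)$. By (1), the average gap at every depth $k\ge L$ is at least $\xi$.

By Lemma 2, the safe leader rule therefore commits with probability at least $\xi-2/A$. Its expected excess risk, counted as zero when it does not commit, is at most $1/(AL)$.

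Given that HSL reaches this segment, let $c$ be the expected excess risk incurred there and $p$ the probability of committing there. Then
$$2c\le(1+\xi)\left[\Big(1+\frac1A\Big)\Big(\frac\theta L+\frac A{\ln n}\Big)+\frac1{AL}\right],\qquad 2p\ge1+\xi-\frac2A\ge(1+\xi)\Big(1-\frac2A\Big).$$
Thus $c/p$ is at most the first term in the theorem, in every segment. Since also $p\ge1/2$, step 3 is reached with probability at most $2^{-S}\le1/n$. ∎

### A.4 The Lower Bound Process

All lower bounds use the following process, with different symbols, maps and parameters $\pi_j$. Fix $\delta\in(0,1/8]$, and let $n$ be large. Implied constants may depend on $\delta$ and on a fixed class, except that $O(\delta)$ hides only an absolute constant. All estimates are uniform in the window and the history. We let $n\to\infty$ first and $\delta\to0$ afterwards.

**Levels.** There are $K=\lceil(1+\delta)\log_2n\rceil$ independent levels in continuous time. Level $j$ has a parameter $\pi_j=O(1/K)$ and a Poisson clock with mean waiting time $\tau_j=2^jn^{-\delta}$. A level is either *off*, or *on* and carrying a map. All levels start off. When the clock of level $j$ rings:

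- If the level is off, it switches on with probability $(1-\delta)\pi_j$.
- If the level is on, it stays on with probability $\delta$.
- If it is on after the ring, it draws a new independent copy of $G$.

An *episode* is the time interval during which one such copy is carried.

**Data.** To obtain the symbol $s(u)$ at time $u$, start from a fixed symbol $s_0$ and apply the maps of the levels that are on, from the highest level to the lowest. Given this process, draw the samples independently, with $z_t\sim\int_{t-1}^tq_{s(u)}\,du$.

By concavity of the minimum, the expected excess risk is at least that computed from the mean losses $v_{s(u)}$. We work with these mean losses, and we reveal the entire past of the process to the learner. It then suffices to bound $\mathbb E\operatorname{ex}$ from below for every current state, every length $w\in[1,n]$ and every model $h$.

Shift time so that the window is $[0,w]$. A map is *fresh* if it is drawn after time $0$. Let $\mathcal G$ record all future ring times and on/off states, but no fresh maps. Given $\mathcal G$, the fresh maps are independent copies of $G$.

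**Two facts about a level.** The on/off state is a two-state Markov chain. Its stationary on-probability is $p=\pi_j/(1+\pi_j)$, and its two transition rates sum to $r=(1-\delta)(1+\pi_j)/\tau_j\in[1/(2\tau_j),1/\tau_j]$.

- **(F1)** The first time at which the level is off is either zero or exponential with mean $\tau_j/(1-\delta)$. Given this time, the level is on at any later time with probability at most $\pi_j$.
- **(F2)** From any state, at time $u$ the level is off with probability at least $(1-\pi_j)(1-e^{-u/(2\tau_j)})$. It carries a fresh map with probability at least $p(1-e^{-u/(2\tau_j)})$.

Both facts follow from the on-probabilities at time $u$, which are $p(1-e^{-ru})$ from the off state and $p+(1-p)e^{-ru}$ from the on state. For the last claim, note that an initial map survives with probability $e^{-u/\tau_j}\le e^{-ru}$.

**Default parameters.** Unless stated otherwise, take $K'=\lceil(1+\delta)K\rceil$ and $\pi_j=1/((1-\lambda)(K'-j+1))$. Then
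$$a_j:=\prod_{i<j}\big(1-(1-\lambda)\pi_i\big)=\frac{K'-j+1}{K'}\ge\frac\delta2,\qquad\pi_ja_j=\frac1{(1-\lambda)K'}.\tag{4}$$

### A.5 Proof of Lemma 3

Set $\tau_*=w(\ln K)^2/K$. Call level $j$ *fast* if $\tau_j\le\tau_*$, *slow* if $\tau_j>w/\delta$, and *middle* otherwise. With probability at least $1-2\delta$, no slow clock rings in the window. We condition on this event, losing a factor $1-2\delta$ because excess risk is nonnegative. The slow levels then produce a fixed symbol $s$. Write $h^\pm=h_s^\pm$.

**The gain from one episode.** Let $\sigma$ be a $\mathcal G$-measurable time after which all maps on non-slow levels are fresh. Let $e$ be a fresh episode, chosen using $\mathcal G$, such that no higher non-slow level is on during $e\cap[0,w]$. Let $k(u)$ count the lower levels that are on at time $u$. With $0^0=1$, we claim that
$$w\,\mathbb E[\operatorname{ex}\mid\mathcal G]\ge\beta W-\sigma,\qquad W=\int_{e\cap[\sigma,w]}\lambda^{k(u)}\,du.\tag{5}$$

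This is trivial if $\sigma\ge w$. Otherwise, put $X=\int_\sigma^wv_{s(u)}\,du$ and $D=X(h^+)-X(h^-)$. Comparing $h$ with the better of $h^\pm$ on $[\sigma,w]$ gives
$$w\operatorname{ex}\ge X(h)-\tfrac12\big(X(h^+)+X(h^-)\big)+\tfrac12|D|-\sigma.$$
By repeated use of (T1), for $u>\sigma$ the vector $\mathbb E[v_{s(u)}\mid\mathcal G]$ is a convex combination of $v_s$ and $\bar v$. By (T2), both $h^\pm$ minimize it. Hence the first two terms together have nonnegative conditional mean.

Now condition also on the map $G_e$ of the episode. Times outside $e$ still contribute zero to the mean of $D$. Applying (T1) to the lower levels during $e$ gives
$$\mathbb E[D\mid\mathcal G,G_e]=W\big(v_{G_e(s)}(h^+)-v_{G_e(s)}(h^-)\big).$$
Jensen's inequality and (T3) prove (5).

**Case 1: all middle levels are off at time $0$.** The probability that any of them switches on in the window is at most
$$\sum_{j\text{ middle}}\frac{\pi_jw}{\tau_j}=O\Big(\frac w{K\tau_*}\Big)=o(1).\tag{6}$$
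Let $\mathcal J=\{j:\tau_*<\tau_j\le\delta^2w\}$, so that $|\mathcal J|=(1-o(1))\log_2K$. For $j\in\mathcal J$, let $B_j$ be the event that level $j$ switches on before time $(1-\delta)w$ and no other middle level switches on in the window. These events are disjoint, and
$$\mathbb P(B_j)\ge(1-o(1))(1-\delta)^2\,\pi_jw/\tau_j.$$
On $B_j$, let $e$ be the first episode of level $j$. Its expected length inside the window is at least $\tau_j(1-e^{-\delta w/\tau_j})\ge(1-\delta)\tau_j$.

Let $\sigma$ be the first time by which every fast level has been off. It is independent of the middle levels, and $\mathbb E\sigma\le4\tau_*$ by (F1). Given $B_j$, the episode, and the first off-times of the fast levels, (F1) and independence give $\mathbb E\lambda^{k(u)}\ge a_j$ for $\sigma<u\le w$. Therefore
$$\mathbb E[\beta W-\sigma\mid B_j]\ge\beta a_j(1-\delta)\tau_j-8\tau_*.$$
By (6), the terms $8\tau_*$ contribute $O(w/K)$ in total. Summing over $j$ and using (4), we obtain
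$$\mathbb E\operatorname{ex}\ge(1-O(\delta)-o(1))\frac\beta{1-\lambda}\cdot\frac{\log_2K}{K'}-O(1/K).\tag{7}$$

**Case 2: some middle level is on at time $0$.** Let $j$ be the highest such level. Put $m=\delta\tau_j/2\le w/2$ and $\sigma=\beta\delta m/4\le m$. Consider the following three independent events.

1. No middle level above $j$ switches on in the window. By (6), this has probability $1-o(1)$.
2. Level $j$ first rings before $\sigma$, stays on, and starts an episode $e$ of length at least $2m$. This has a positive constant probability.
3. Every level below $j$ has been off by time $\sigma$. By (F1), this has probability at least $\prod_{r\ge1}\big(1-\exp(-(1-\delta)2^r\sigma/\tau_j)\big)$, a positive constant.

On their intersection, (5) applies and $e\supseteq[m,2m]$. By (F1) and (4), the conditional mean of $W$ is at least $\delta m/2$. Thus the conditional mean of $\beta W-\sigma$ is at least $\beta\delta m/4$, and
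$$\mathbb E\operatorname{ex}=\Omega(\tau_*/w)=\Omega((\ln K)^2/K).$$
For large $n$, this exceeds the right side of (7).

So (7) holds in every state. Since $\log_2K/K'\ge(1-O(\delta)-o(1))\ln\ln n/\ln n$, the lemma follows. ∎

### A.6 Proof of Lemma 4

Let $Q=\lceil1/\delta\rceil$ and $d=\lfloor\log_QN\rfloor$. Then $d=\Omega((\ln K)^2)$ and $d=n^{o(1)}$. The models are the vectors in $[Q]^d$. Symbols and outcomes are pairs $(i,y)\in[d]\times[Q]$, with loss $\mathbf 1\{h(i)\ne y\}$. The map $G$ is constant, with a uniformly random value. Use the default parameters with $\lambda=0$. The symbol at any time is then that of the lowest level that is on, and we call its episode *visible*.

Let
$$\mathcal J=\{j:w/(Kd^{1-\delta})<\tau_j\le\delta^2w\},$$
so that $|\mathcal J|=\log_2(Kd^{1-\delta})-O(1)$. Let $\mathcal E$ be the set of fresh episodes of these levels that meet the window.

**Visible time.** For $u\ge\delta w$ and $j\in\mathcal J$, (F2) shows that a fresh episode of level $j$ is visible with probability at least
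$$\frac{\pi_ja_j}{1+\pi_j}\prod_{i\le j}\big(1-e^{-u/(2\tau_i)}\big)\ge\frac{1-O(\delta)}{K'}.$$
The expected visible time of $\mathcal E$ in the window is therefore at least $(1-O(\delta))w|\mathcal J|/K'$.

**Number of episodes.** The switch-ons of the levels in $\mathcal J$ are dominated by a Poisson process with $\Lambda=\sum_{j\in\mathcal J}\pi_jw/\tau_j=O(d^{1-\delta})$ expected points in the window. At most $|\mathcal J|$ further on-periods are in progress at time $0$. Each on-period has an independent geometric number $F$ of episodes, with $\mathbb E2^F=2(1-\delta)/(1-2\delta)\le3$. Thus
$$\mathbb E2^{|\mathcal E|}\le3^{|\mathcal J|}e^{2\Lambda}=2^{o(d)},\qquad\mathbb P(|\mathcal E|>\delta d)\le2^{-\delta d/2}\le1/K.$$

**Old symbols.** List the symbols carried at time $0$ by levels with $w/K<\tau_j\le wK$. Add the symbol produced at time $0$ from $s_0$ by the levels with $\tau_j>wK$. The list has $O(\log K)$ entries.

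Unlisted old symbols are shown for expected time $O(w/K)$. Indeed, those on levels with $\tau_j\le w/K$ survive for total expected time at most $2w/K$. The others can appear only if a level with $\tau_j>wK$ rings, which has probability at most $2/K$.

**The comparator.** Call an episode in $\mathcal E$ *clean* if its coordinate differs from those of all listed symbols and all other episodes in $\mathcal E$. Given $\mathcal G$ with $|\mathcal E|\le\delta d$, each episode is clean with probability at least $1-2\delta$. Obtain $h'$ from $h$ by assigning to the coordinate of each clean episode its label.

Condition on $\mathcal G$ and all coordinates. On a clean episode, $h'$ has expected advantage $1-1/Q\ge1-\delta$ over $h$. On any other fresh episode, the label is uniform and independent of both models, so the expected advantage is zero. On listed symbols the two models agree. Hence
$$\mathbb E\operatorname{ex}\ge(1-O(\delta))\frac{|\mathcal J|}{K'}-O(1/K).$$
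Since $\ln d=\ln\ln N-O(1)$, the lemma follows. ∎

### A.7 Proof of Lemma 5

Use the symbols $\{*\}\cup[N]$, with $s_0=*$. Under $*$ all losses are $1$. Under $f\in[N]$, model $f$ has loss $0$ and the others have loss $1$. The map $G$ sends $*$ to a uniform model and fixes every other symbol. Take $\pi_j=1/(j+\delta K)$.

The window is independent of the data, so we may fix it. Use the notation of Case 1 in A.5. All levels start off, and there are $O(\log K)$ middle levels. By (F1), for each $j\in\mathcal J$, the probability that all non-fast levels are off when the window begins is at least
$$(1-o(1))\prod_{i>j}(1-\pi_i)=\frac{1-o(1)}{\pi_j(1+\delta)K}.$$

Condition on such a state, on the absence of slow rings, and on $B_j$. Throughout the part of $e$ in the window, the symbol is the uniform model $f=G_e(*)$. At other times in $(\sigma,w]$, given $\mathcal G$, the symbol is either $*$ or a uniform model independent of $f$. Comparing $h$ with $f$ gives
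$$w\,\mathbb E[\operatorname{ex}\mid\mathcal G]\ge(1-1/N)\,|e\cap[\sigma,w]|-\sigma.$$
The right side has conditional mean at least $(1-1/N)(1-\delta)\tau_j-8\tau_*$. Using the bound on $\mathbb P(B_j)$ and (6), we obtain
$$\mathbb E\operatorname{ex}\ge(1-O(\delta)-o(1))\Big(1-\frac1N\Big)\frac{|\mathcal J|}K-O(1/K).$$
This proves the lemma. ∎

### A.8 Proof of Theorem 2

For fixed $A$, we have $1/L=(1+o(1))(\ln\ln N+\ln\ln n)/\ln n$ and $1/\ln n=o(1/L)$. Both upper bounds follow from Theorem 1 by letting $n\to\infty$ and then $A\to\infty$.

For fixed $N\ge3$, take as symbols and outcomes the two-element sets $s\subset[N]$, with $\ell_h(s)=\mathbf 1\{h\notin s\}$. Let $h_s^\pm$ be the two members of $s$. Independently for each $s$, let $G(s)=s$ with probability $1/2$. Otherwise, replace a uniform member of $s$ by a uniform non-member.

A member stays with probability $3/4$, and a given non-member enters with probability $1/(2(N-2))$. This is a tie system with
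$$\bar v=\Big(1-\frac2N\Big)\mathbf 1,\qquad\lambda=\frac34-\frac1{2(N-2)},\qquad\beta=\frac14.$$
Here $\beta/(1-\lambda)=1-2/N$. Lemmas 3 and 5 therefore give both lower bounds for fixed $N$.

Every subsequence of $N(n)$ has a further subsequence of one of three types.

1. $N$ is constant. This case was just treated.
2. $\ln N\ge(\ln\ln n)^2$. Lemma 4 applies.
3. $N\to\infty$ and $\ln N<(\ln\ln n)^2$. Then $\ln\ln N=o(\ln\ln n)$. Use $R(n,N)\ge R(n,N_0)$ for fixed $N_0$, and let $N_0\to\infty$.

In the last two cases both leading factors tend to $1$, and $R^{\rm na}\ge R$ completes the proof. ∎

### A.9 Proof of Lemma 6

Work with the reduced class, and let $\Delta^\circ$ be the set of full-support distributions. At most two models are optimal at any point of $\Delta^\circ$. Otherwise three loss vectors would be collinear, and the middle one could never be uniquely optimal.

Let $g,h$ be neighbors, and let $H=\{q\in\Delta^\circ:\ell_g(q)=\ell_h(q)\}$. The subset of $H$ on which both are optimal is nonempty and closed in $H$. It is also open in $H$, since all other models are strictly worse at its points. As $H$ is convex, this subset is all of $H$.

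The *cell* of a model is the convex subset of $\Delta^\circ$ on which it is optimal. The cell of any third model misses $H$, so it lies strictly on one side of $H$. Assign that model to this side. Assign $g$ to the side $\ell_g<\ell_h$ and $h$ to the other side. Any other pair of neighbors is jointly optimal at a point outside $H$, and so is assigned to a single side. Thus $gh$ is the only edge between the sides, and it lies on no cycle.

For each $h$, choose $p_h\in\Delta^\circ$ at which $h$ is uniquely optimal. Let $\gamma>0$ be the smallest winning margin among these points. Suppose that $h$ is not optimal at $q$, and that $f$ is. Let $\alpha\in(0,1)$ be the largest value for which $h$ is optimal at $(1-\alpha)p_h+\alpha q$. This point lies in $\Delta^\circ$, and some neighbor $g$ ties with $h$ there. Consequently,
$$\alpha(\ell_h(q)-\ell_g(q))=(1-\alpha)(\ell_g(p_h)-\ell_h(p_h))\ge(1-\alpha)\gamma,$$
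$$\alpha(\ell_h(q)-\ell_f(q))\le(1-\alpha)(\ell_f(p_h)-\ell_h(p_h))\le1-\alpha.$$
Comparing the two lines proves the inequality. ∎

### A.10 Proof of Lemma 7

Let $\varphi(x)=x+|x|^{3/2}$. On $[-1,1]$, we have $x\le\varphi(x)\le2x_+$. Since $\varphi''(x)=\frac34|x|^{-1/2}$ for $x\ne0$,
$$\Phi(x,y):=\frac{\varphi(x)+\varphi(y)}2-\varphi\Big(\frac{x+y}2\Big)\ge\frac3{32}\cdot\frac{(x-y)^2}{\sqrt{\max\{|x|,|y|\}}},\tag{8}$$
where the right side is read as $0$ at $x=y=0$.

**Step 1: a convexity gain.** If $X\in[-1,1]$ satisfies $\mathbb EX_+\ge a\ge\varepsilon$ and $\mathbb EX_-\ge\varepsilon$, then for every $y\in[-1,1]$,
$$\mathbb E\Phi(X,y)\ge\varepsilon\sqrt a/128.\tag{9}$$
If $y\ge a/4$, then (8) gives $\Phi(X,y)\ge\frac3{32}X_-\sqrt y$, which suffices. If $y<a/4$, then (8) gives $\Phi(X,y)\ge\frac3{128}X^{3/2}$ on $\{X\ge a/2\}$. Since $\mathbb E[X\mathbf 1\{X\ge a/2\}]\ge a/2$, the expectation is at least $\frac3{128}(a/2)^{3/2}\ge\varepsilon\sqrt a/128$.

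**Step 2: induction over scales.** Define
$$\theta_0=2,\qquad d_r=\varepsilon\sqrt{\theta_r}/256,\qquad\theta_{r+1}=\theta_r-d_r,$$
and stop at the first $r_0$ with $\theta_{r_0}<4\varepsilon$. For $r<r_0$, we have $d_r\le\theta_r/4$ and $\sqrt{\theta_{r+1}}\le\sqrt{\theta_r}-\varepsilon/512$. Hence $r_0\le725/\varepsilon$.

Fix $k\ge0$. Call a dyadic block $J$ *favorable* if $|J|\ge2^k$ and $\mathbb E_J(x_J)_-\le\varepsilon$. Put
$$V(J)=\mathbb E_J\varphi(x_J),\qquad P(J)=\mathbb P_J(J\text{ contains a favorable block}).$$
We claim that, for $r\le r_0$ and $|J|=2^{k+r}$,
$$V(J)\le\theta_r+(2-\theta_r)P(J).\tag{10}$$
This is clear for $r=0$. Suppose it holds for some $r<r_0$, and let $J$ have halves $J_1,J_2$ of length $2^{k+r}$. Then
$$V(J)=\tfrac12V(J_1)+\mathbb E_JU,\qquad U=\tfrac12V(J_2)-\mathbb E_{J_2}\Phi(x_{J_2},x_{J_1}).$$
We verify in three cases that
$$U\le\tfrac12\theta_r-d_r+\tfrac12(2-\theta_r)P(J_2)+d_r\mathbf 1\{J_2\text{ is favorable}\}.$$

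- If $J_2$ is favorable, use (10) and $\Phi\ge0$.
- If $V(J_2)<\theta_r/2$, then $U\le\theta_r/4\le\theta_r/2-d_r$.
- Otherwise, $\mathbb E_{J_2}(x_{J_2})_+\ge\theta_r/4\ge\varepsilon$ and $\mathbb E_{J_2}(x_{J_2})_->\varepsilon$. The value $x_{J_1}$ is known when $J_2$ begins, so (9) gives $\mathbb E_{J_2}\Phi\ge d_r$. Now use (10).

Each of $P(J_1)$, $\mathbb E_JP(J_2)$ and $\mathbb P_J(J_2\text{ is favorable})$ is at most $P(J)$. Therefore $V(J)\le\theta_r-d_r+(2-\theta_r+d_r)P(J)$, which is (10) for $r+1$.

**Step 3: finding a block with positive mean.** Set $k_0=r_0+2\log_2(1/\varepsilon)$ and $2^k=2^{-k_0}|I|$. Split $I$ into $\varepsilon^{-2}$ equal blocks $I_j$, and put $m_j=\mathbb E_{I_j}x_{I_j}$. The differences $x_{I_j}-m_j$ are martingale differences of variance at most $1$. Their average therefore has expected absolute value at most $\varepsilon$. Hence
$$\mathbb E_I(\max_jm_j)_+>6\varepsilon,\qquad\text{and so}\qquad\mathbb P_I(\max_jm_j>5\varepsilon)\ge\varepsilon.$$
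The first $j$ with $m_j>5\varepsilon$ is recognized when $I_j$ begins. For this block $V(I_j)>5\varepsilon$, so (10) with $r=r_0$ gives $P(I_j)\ge\varepsilon/2$. Multiplying the two probabilities proves the lemma. ∎

### A.11 Proof of Theorem 3

**The case $\kappa=0$.** The optimal loss vector is unique and locally constant on the connected set $\Delta^\circ$. One model is therefore optimal throughout $\Delta^\circ$, and by continuity at every distribution. Its excess risk is zero.

**The case $\kappa\ge2$.** The upper bound follows from Theorem 1. By Lemma 3, it remains to construct a tie system.

Let $p$ attain the tie dimension, and let $\mathcal H_p$ be the set of models optimal at $p$. Differences of their loss vectors are orthogonal to $p$, so their span contains no nonzero constant vector. Orthogonal projection onto $\{u:\sum_zu_z=0\}$ is therefore injective on this span. Choose a plane in its image. The projections of $\{\ell_h:h\in\mathcal H_p\}$ onto this plane have a nondegenerate polygon as their convex hull.

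The symbols are the edges of this polygon. For an edge $s$, let $u_s$ be its inward unit normal, and let $h_s^\pm$ be models at its two endpoints. Put $q_s=p+\zeta u_s$. For small $\zeta>0$, each $q_s$ is a distribution whose optimal models lie in $\mathcal H_p$. Then (T2) holds with $\bar v=(\ell_h(p))_h$.

Let $G$ be a constant map whose value is an edge drawn with probability proportional to its length. The length-weighted normals of a polygon sum to zero, so (T1) holds with $\lambda=0$. An edge is not orthogonal to the normal of an adjacent edge, so (T3) holds for some $\beta>0$.

**The case $\kappa=1$: lower bound.** No model is optimal at every outcome. If one were, every optimum at a full-support distribution would have the same loss vector, giving $\kappa=0$. Hence there is $c\in(0,1]$ such that each $h$ is beaten by at least $c$ at some outcome $z_h$.

Use the process of A.4 with $\delta=1/8$, the outcomes as symbols, uniformly random constant maps, and $\pi_j=b/K$ for $b=c/8$. Given the state, $w$ and $h$, choose $j$ with $w\le\tau_j<2w$. With probability $\Omega(1/K)$, both of the following hold:

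- Level $j$ first rings before time $bw$ and starts an episode with symbol $z_h$ and length at least $w$.
- Every lower level has been off by time $bw$.

The second event has constant probability, as in Case 2 of A.5. Given both events, (F1) shows that the symbol differs from $z_h$ on an expected fraction at most $2b$ of the window. The conditional excess risk is thus at least $c(1-2b)-2b\ge c/2$. Therefore $R_n(\mathcal H)=\Omega(1/\log n)$.

**The case $\kappa=1$: upper bound.** Reduce the class, and let $N$ be its size. There are finitely many sequences and deterministic learners. By the minimax theorem, it suffices to give a learner for each known distribution on $\mathcal Z^n$.

Take $\varepsilon,k_0$ as in Lemma 7, and define $b_I(h,g)=\mathbb E_I(\mu_I(h)-\mu_I(g))_+$. Call $(I,h)$ *good* if $b_I(h,g)\le7\varepsilon$ for every neighbor $g$ of $h$. This can be checked when $I$ begins. By Lemma 6, a good pair has conditional expected excess risk at most $7N\varepsilon/\gamma$.

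We claim that, given any past, a dyadic block $I_0$ of length $2^{Nk_0}$ contains a good pair with probability at least $p_0=(\varepsilon^2/2)^N$. Start with any model $h_0$. If $(I_r,h_r)$ is not good, choose a neighbor $h_{r+1}$ with $b_{I_r}(h_r,h_{r+1})>7\varepsilon$. Apply Lemma 7 to $x_t=\ell_{h_r}(z_t)-\ell_{h_{r+1}}(z_t)$. With conditional probability at least $\varepsilon^2/2$, there is a dyadic $I_{r+1}\subseteq I_r$ with
$$|I_{r+1}|\ge2^{-k_0}|I_r|,\qquad b_{I_{r+1}}(h_{r+1},h_r)\le\varepsilon.$$
Choose the earliest such block, breaking ties by length. It is determined by the history before its start, so the argument can be repeated conditionally on that history.

The last inequality prevents $h_{r+2}=h_r$. The models thus form a non-backtracking walk in a forest, which has at most $N-1$ steps. This proves the claim.

The learner commits at the first good pair in $\lceil p_0^{-1}\ln(1/\varepsilon)\rceil$ consecutive blocks of length $2^{Nk_0}$. If it finds none, it commits arbitrarily on the next round, which happens with probability at most $\varepsilon$. Its risk is at most $(7N/\gamma+1)\varepsilon$, and it uses $\exp(O(N/\varepsilon))$ rounds. Taking $\varepsilon=\Theta(N/\log n)$ finishes the proof. ∎

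### A.12 Proof of Theorem 4

**From selective to online learning.** Take a selective learner with horizon $n$ and risk at most $\varepsilon$. Arrange $J=\lceil n\ln T\rceil$ layers in a chain, and give every round to the first layer.

Each layer divides the rounds it receives into epochs of length $n$, and runs a fresh copy of the selective learner on each epoch. When that copy announces a model and a window of length $w$, the layer accepts with probability $1/w$. If it accepts, it claims the next $w$ rounds it receives and plays the model on them. It passes all unclaimed rounds to the next layer, while still observing their outcomes. Rounds passed by the last layer receive an arbitrary model. Every decision is made before the current outcome is revealed, so this is an online learner.

Condition on the random bits of the layers before layer $j$. Its input is then a fixed sequence, of some length $T_j$. In a complete epoch, the expected number of claimed rounds is $\mathbb E[w\cdot(1/w)]=1$. The expected regret on these rounds, against any fixed model, is at most
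$$\mathbb E\big[(1/w)\cdot w\operatorname{ex}\big]\le\varepsilon.$$
At most $T$ rounds are claimed overall, so the complete epochs of all layers contribute at most $\varepsilon T$. Each layer has at most one incomplete epoch, in which it claims at most one round in expectation. These epochs contribute at most $J$.

Finally, $\mathbb ET_{j+1}\le(1-1/n)\mathbb ET_j+1$, so $\mathbb ET_{J+1}\le Te^{-J/n}+n\le n+1$. The total expected regret is at most $\varepsilon T+n\ln T+n+2$. Let $\varepsilon\downarrow R_n(\mathcal H)$.

**From online to selective learning.** Build an $m$-ary tree of depth $k$ on the first $m^k$ rounds. Choose a uniform non-root depth and a uniform block at that depth. Feed a fresh online learner one uniformly random sample from each earlier sibling, and commit to its next model on the chosen block.

For the analysis, draw such a sample from every child of a parent $I$. The online learner's $j$th model is independent of the $j$th sample, so its expected loss on that sample equals its expected average loss on child $j$. The expected best total loss on the samples is at most $m\inf_h\mu_I(h)$. If the online learner has expected regret at most $\rho$, its excess risk averaged over the children is therefore at most
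$$\inf_h\mu_I(h)-\frac1m\sum_j\inf_h\mu_{I_j}(h)+\frac\rho m.$$
On averaging over parents and depths, the first two terms telescope to at most $1/k$. Let $\rho\downarrow\operatorname{Reg}_m(\mathcal H)$.

For the equivalence, divide the first inequality by $T$ and let $T\to\infty$ with $n$ fixed. In the second inequality, let $k$ and $m$ tend to infinity. ∎
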